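\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GW}{\mathcal{GW}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\LocA}{\mathtt{Loc_A}}
\newcommand{\LocG}{\mathtt{Loc_G}}

\title{Minibatch optimal transport; a short proof of the deviation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large datasets, optimal transport is often replaced by an average of transport costs between minibatches. Fatras, Zine, Majewski, Flamary, Gribonval and Courty proved that this average concentrates around its mean, for weighted samples and for batches drawn with or without replacement. We give a self-contained proof of their maximal deviation bound in about one page. Their two hypotheses on the weights have the same consequence: no data point is likely to be in the batch. From this fact alone, the arithmetic--geometric mean argument behind Finner's inequality gives the theorem for both sampling schemes at once, with a sharper bound and under weaker assumptions. A few more lines give their bound for sub-Gaussian data, with a necessary correction to its sample size threshold.
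\end{abstract}

\section{Introduction}

Many learning problems require a loss between two probability distributions, and optimal transport (OT) provides one that respects the geometry of the data. It is expensive to evaluate between two samples of size $n$. In practice one often draws $k$ pairs of minibatches of size $m$, solves the $k$ small problems and averages their values. The result is random through both the data and the batches, so one needs to know how far it can be from its mean.

For uniform weights and sampling without replacement, \citet{F20} answered this question with the U-statistic inequality of \citet{H63}. The main theorem of \citet[Section 4.1]{F21}, their maximal deviation bound, also covers non-uniform weights and sampling with replacement. Its proof, the only one we know of, adapts Hoeffding's argument. The sample is cut into $\lfloor n/m\rfloor$ blocks, the sampling probabilities are absorbed into a rescaled kernel, and the result is averaged over all pairs of permutations. Sampling with replacement needs a second argument, in which a V-statistic is first rewritten as a U-statistic with a new kernel.

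In this paper we prove the theorem without blocks, permutations or auxiliary kernels. We bound the probability that a given point belongs to the batch, and then reveal the data one point at a time. The second step is the standard proof of an inequality of \citet{Fin92}, whose use for concentration we take from \citet{WGR17}. Our contribution is to observe that both hypotheses of \citet{F21} control inclusion probabilities, and that their bounds for bounded and sub-Gaussian data follow from this alone. Every lemma we use is proved below.

Section~\ref{sec:ot} recalls the OT kernels and earlier concentration results, and Section~\ref{sec:mb} defines the minibatch estimators. Section~\ref{sec:stat} states the bounds. The appendix contains the complete proofs.

\section{Wasserstein distance and variants}\label{sec:ot}

Fix $p\ge1$ and let $\Sigma_m$ be the set of probability vectors of length $m$. Consider points $x_1,\dots,x_m$ and $y_1,\dots,y_m$ of $\R^d$ with weights $\vc,\vc'\in\Sigma_m$. The minima below are over couplings $\Pi$ of $\vc$ and $\vc'$.

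\paragraph{Wasserstein distance and entropic regularization.}
For $\varepsilon\ge0$, let
\[
W^\varepsilon=\min_\Pi\ \sum_{i,j}\Pi_{ij}\|x_i-y_j\|^p+\varepsilon\,\mathrm{KL}(\Pi\,|\,\vc\otimes\vc').
\]
The case $\varepsilon=0$ is $W_p^p$, and $W_p$ is its $p$-th root. The Sinkhorn divergence is $S^\varepsilon=W^\varepsilon-\frac12(W^\varepsilon_{xx}+W^\varepsilon_{yy})$, where the last two terms compare each weighted tuple with itself.

\paragraph{Gromov-Wasserstein distance.}
With the same ground costs, let
\[
\GW_p^p=\min_\Pi\sum_{i,i',j,j'}\big|\,\|x_i-x_{i'}\|^p-\|y_j-y_{j'}\|^p\big|^p\,\Pi_{ij}\Pi_{i'j'} .
\]
An \emph{OT kernel} is any $h\in\{W_p,W_p^p,W^\varepsilon,S^\varepsilon,\GW_p,\GW_p^p\}$. Each is a continuous function of the points. We need only one other property.

\begin{lemma}[Size of the kernels]\label{lem:size}
If the $2m$ points lie in a set of diameter $\Delta$, then $|h|\le\Delta^r$, where $r=1$ for $W_p$, $r=p^2$ for $\GW_p^p$, and $r=p$ for the other kernels.
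\end{lemma}

\paragraph{Averages over overlapping batches.}
Two methods are commonly used for such averages. The first splits them into sums of independent terms. It goes back to \citet{H63}, was extended through colourings by \citet{J04} and \citet{Ke26}, and is the one used for minibatch OT by \citet{F20,F21,F21b}. The second bounds how often each underlying variable is used \citep{Fin92,GLSS15,PRW15}. The work closest to ours is \citet{WGR17}. Their Lemma~4 is Finner's inequality for fractional matchings, and their Theorem~6 deduces Hoeffding and Bernstein bounds for weighted averages. They apply these to unweighted U-statistics, an application extended to finite populations by \citet{ACKW26}. Variance-dependent bounds for incomplete U-statistics are given by \citet{M22}.

\section{Minibatch Wasserstein}\label{sec:mb}

\subsection{Notations and definitions}

Let $1\le m\le n$. The data $x_1,\dots,x_n\sim\alpha$ and $y_1,\dots,y_n\sim\beta$ are independent and carry deterministic weights $\va,\vb\in\Sigma_n$. A batch is a tuple $I\in\{1,\dots,n\}^m$. Sums and products over $i\in I$ count repetitions. The following framework is that of \citet{F21}.

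\begin{definition}[Minibatch estimators]
Let $P_\va,P_\vb$ be laws on batches, and let $w$ be a reweighting function, that is, a map $(\va,I)\mapsto w(\va,I)\in\Sigma_m$. For a pair of batches $s=(I,J)$, put $Q(s)=P_\va(I)P_\vb(J)$. Let $h_s$ be the value of $h$ between $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$, with weights $w(\va,I)$ and $w(\vb,J)$. The complete and incomplete estimators are
\[
\overline h=\sum_sQ(s)\,h_s,\qquad \widetilde h^k=\frac1k\,(h_{s_1}+\dots+h_{s_k}),
\]
where $s_1,\dots,s_k$ are i.i.d.\ with law $Q$ and independent of the data.
\end{definition}

For any family $(f_s)$ we likewise write $\overline f=\sum_sQ(s)f_s$.

\subsection{Drawing with or without replacement}

\begin{example}[With replacement]
Drawing $m$ independent indices from $\va$ gives $P^{\mathtt U}_\va(I)=\prod_{i\in I}a_i$.
\end{example}

\begin{example}[Without replacement]
Each index belongs to exactly $N=m\,(n-1)!/(n-m)!$ batches with distinct entries. Hence $P^{\mathtt W}_\va(I)=\frac1N\sum_{i\in I}a_i$ defines a probability law on these batches.
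\end{example}

\citet{F21} pair $P^{\mathtt U}$ with uniform weights on the batch, and $P^{\mathtt W}$ with the normalized restriction of $\va$. Our results hold for every $w$.

\section{Learning with minibatch OT: statistical properties}\label{sec:stat}

\subsection{Local conditions}

Concentration requires the weights to be spread out. \citet{F21} express this by the following conditions, which they impose on a sequence of vectors indexed by $n$. We need them only for the value of $n$ at hand.

\begin{definition}[Local averages conditions]
Let $D,\gamma>0$. The vector $\va$ satisfies $\LocA(m,\gamma,D)$ if $\frac1m\sum_{i\in I}a_i\le Dn^{-\gamma}$ for every batch with distinct entries. It satisfies $\LocG(m,\gamma,D)$ if $(\prod_{i\in I}a_i)^{1/m}\le Dn^{-\gamma}$ for every batch.
\end{definition}

We consider their two settings:
\begin{itemize}
\item[(W)] the batches are drawn with $P^{\mathtt W}$, and $\va,\vb$ satisfy $\LocA(m,\gamma,D)$;
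\item[(U)] the batches are drawn with $P^{\mathtt U}$, and $\va,\vb$ satisfy $\LocG(m,\gamma,D)$.
\end{itemize}
Throughout, we write
\[
L=Dn^{1-\gamma},\qquad \kappa=\frac{mD}{n^\gamma}=L\,\frac mn .
\]
The next lemma is the only place where the two settings need separate arguments.

\begin{lemma}[Inclusion probabilities]\label{lem:incl}
Under \textup{(W)} or \textup{(U)}, a given index belongs to a batch drawn from $P_\va$, or from $P_\vb$, with probability at most $\kappa$. Moreover $L\ge1$.
\end{lemma}

This lets us pass from a single pair of batches to the average over all pairs.

\begin{lemma}[Averaging; a case of Finner's inequality]\label{lem:avg}
Assume \textup{(W)} or \textup{(U)}. For each $s=(I,J)$, let $f_s$ be a bounded measurable function of $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ such that $\E e^{f_s}\le1$. Then $\E e^{\overline f/\kappa}\le1$.
\end{lemma}

\subsection{Concentration bounds}

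\paragraph{Bounded data.}
Let $\alpha$ and $\beta$ be compactly supported. As in \citet{F21}, $M>0$ denotes a uniform bound on the $|h_s|$. By Lemma~\ref{lem:size}, any $M\ge\Delta^r$ will do, where $\Delta$ is the diameter of the union of the supports.

\begin{theorem}[Maximal deviation bound]\label{thm:main}
Let $h$ be an OT kernel, $k\ge1$ and $\delta\in(0,1)$. Under \textup{(W)} or \textup{(U)},
\begin{equation}\label{eq:new}
\Prob\left(|\widetilde h^k-\E\overline h|\ge M\sqrt{2\Big(\frac{mD}{n^\gamma}+\frac1k\Big)\log\frac2\delta}\right)\le\delta .
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\Prob\left(|\widetilde h^k-\E\overline h|\ge M\Big(2A\sqrt{2\log(2/\delta)}+\sqrt{\frac{2\log(2/\delta)}k}\Big)\right)\le\delta,
\end{equation}
where
\[
A=\frac{D^2m^{1/2}}{n^{2(\gamma-\frac34)}}\quad\text{under \textup{(W)}},\qquad
A=\frac{D^{2m}m^{1/2}}{n^{2m(\gamma-1+\frac1{4m})}}\quad\text{under \textup{(U)}}.
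\]
\end{theorem}

Inequality \eqref{eq:old} is the theorem of \citet{F21}, who state it for $\gamma\in(\frac34,1]$ under (W) and for $\gamma\in(1-\frac1{4m},1]$ under (U). The proof, in Appendix~\ref{app:bounded}, applies Hoeffding's lemma twice: to the data through Lemma~\ref{lem:avg}, and to the $k$ draws.

\begin{remark}
The deviation in \eqref{eq:new} tends to zero as $n,k\to\infty$ for every $\gamma>0$, and the rate $n^{-\gamma/2}$ cannot be improved. Take $m=D=1$, $h=W_1$, $\alpha$ uniform on $\{0,1\}$, $\beta$ the point mass at $0$, and $\va=\vb$ uniform on $\lceil n^\gamma\rceil$ indices. Then $\overline h$ is the mean of $\lceil n^\gamma\rceil$ fair bits.
\end{remark}

\begin{remark}
The bounded differences inequality is the usual tool for $W_p^p$ \citep[Proposition 20]{WB19}, but applying it to $\overline h$ does not give Theorem~\ref{thm:main}. Take $h=W_p$, uniform weights, the law $P^{\mathtt W}$, and all points at the origin. Moving one point to distance $1$ changes $\overline h$ by $m^{1-1/p}/n$. The resulting deviation has order at least $m^{1-1/p}/\sqrt n$, which is worse than $\sqrt{m/n}$ when $p>2$.
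\end{remark}

\paragraph{Unbounded data.}
Now let the data be norm sub-Gaussian, with means $\rho_x,\rho_y$ and parameters $\sigma_x,\sigma_y>0$. This means that $\Prob(\|x_1-\rho_x\|\ge t)\le2e^{-t^2/(2\sigma_x^2)}$ for all $t\ge0$, and similarly for $y_1$. Put $\rho=\|\rho_x-\rho_y\|$ and $\sigma_+=\max(\sigma_x,\sigma_y)$.

\begin{theorem}[Sub-Gaussian data]\label{thm:sg}
Let $h$ be an OT kernel and assume \textup{(W)} or \textup{(U)} with $\gamma\in(\frac34,1]$. There is $B=B(m,p,\rho,\sigma_+)>0$ such that, for $n\ge n_0(m,D)$,
\begin{equation}\label{eq:sgnew}
\Prob\Big(|\overline h-\E\overline h|\ge3B\sqrt{\kappa\log(4n)}\Big)\le4n^{-1/2}.
\end{equation}
In particular, for every $\sigma>0$ and $n\ge\tau(m,\sigma,\sigma_+,\rho,D,p)$,
\begin{equation}\label{eq:sgold}
\Prob\left(|\overline h-\E\overline h|\ge(2^{3p+4}m)^{\frac12}\sigma^pD^2\,\frac{\log(4n)^{\frac{p+1}2}}{n^{2(\gamma-\frac34)}}\right)\le4n^{-1/2^p}.
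\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:sg}, truncates the kernel and applies Lemma~\ref{lem:avg} again. The original argument truncates the whole sample, which requires a dyadic decomposition and an implicit equation for the truncation radius.

\begin{remark}
\citet{F21} state \eqref{eq:sgold} under (W), with $\sigma=\min(\sigma_x,\sigma_y)$ and a threshold $\tau$ that does not involve $\sigma_+$. The dependence on $\sigma_+$ is necessary. Take $d=m=p=1$, $h=W_1$, uniform weights, $\alpha$ the point mass at $0$ with $\sigma_x=1$, and $\beta=\mathcal N(0,\sigma_y^2)$. Then $\overline h=\frac1n\sum_j|y_j|$. For fixed $n>16$, the left side of \eqref{eq:sgold} tends to $1$ as $\sigma_y\to\infty$, while the right side is less than $1$. Theorem~\ref{thm:sg} covers both natural corrections: replacing the minimum by the maximum, or keeping the minimum and letting $\tau$ depend on both parameters.
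\end{remark}

\section{Conclusion}

The deviation bounds for minibatch OT follow from two facts: the kernel is controlled by the diameter of the batch, and each data point is rarely selected. Working with inclusion probabilities gives one proof for both sampling schemes, and it replaces the factors $L^2$ and $L^{2m}$ of the original bounds by $\sqrt L$. The proof applies unchanged to any batch laws with inclusion probabilities at most $\kappa$, for instance when only one of the two samples is drawn with replacement.

\begin{thebibliography}{99}

\bibitem[Ai et~al.(2026)]{ACKW26}
J.~Ai, Y.~Chen, O.~Ku\v{z}elka and Y.~Wang.
Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics.
arXiv:2611.10551, 2026.

\bibitem[Fatras et~al.(2020)]{F20}
K.~Fatras, Y.~Zine, R.~Flamary, R.~Gribonval and N.~Courty.
Learning with minibatch Wasserstein: asymptotic and gradient properties.
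In \emph{AISTATS}, 2020.

\bibitem[Fatras et~al.(2021a)]{F21}
K.~Fatras, Y.~Zine, S.~Majewski, R.~Flamary, R.~Gribonval and N.~Courty.
Minibatch optimal transport distances; analysis and applications.
arXiv:2101.01792, 2021.

\bibitem[Fatras et~al.(2021b)]{F21b}
K.~Fatras, T.~S\'ejourn\'e, N.~Courty and R.~Flamary.
Unbalanced minibatch optimal transport; applications to domain adaptation.
In \emph{ICML}, 2021.

\bibitem[Finner(1992)]{Fin92}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Ann. Probab.}, 20:1893--1901, 1992.

\bibitem[Fuk and Nagaev(1971)]{FN71}
D.~Kh. Fuk and S.~V. Nagaev.
Probability inequalities for sums of independent random variables.
\emph{Theory Probab. Appl.}, 16:643--660, 1971.

\bibitem[Gavinsky et~al.(2015)]{GLSS15}
D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan.
A tail bound for read-$k$ families of functions.
\emph{Random Structures Algorithms}, 47:99--108, 2015.

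\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Janson(2004)]{J04}
S.~Janson.
Large deviations for sums of partly dependent random variables.
\emph{Random Structures Algorithms}, 24:234--248, 2004.

\bibitem[Ke(2026)]{Ke26}
Z.~T. Ke.
Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs.
arXiv:2607.17048, 2026.

\bibitem[Maurer(2022)]{M22}
A.~Maurer.
Exponential finite sample bounds for incomplete U-statistics.
arXiv:2207.03136, 2022.

\bibitem[Pelekis et~al.(2015)]{PRW15}
C.~Pelekis, J.~Ramon and Y.~Wang.
H\"older-type inequalities and their applications to concentration and correlation bounds.
arXiv:1511.07204, 2015.

\bibitem[Wang et~al.(2017)]{WGR17}
Y.~Wang, Z.-C. Guo and J.~Ramon.
Learning from networked examples.
\emph{Proc. Mach. Learn. Res.}, 76:641--666, 2017. Numbering as in arXiv:1405.2600.

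\bibitem[Weed and Bach(2019)]{WB19}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\emph{Bernoulli}, 25:2620--2648, 2019.

\end{thebibliography}

\appendix
\section{Appendix}

\paragraph{Outline.}
Appendix~\ref{app:formalism} proves Lemmas~\ref{lem:size} and~\ref{lem:incl}. Appendix~\ref{app:bounded} proves Lemma~\ref{lem:avg} and the main theorem. Appendix~\ref{app:sg} treats sub-Gaussian data.

\subsection{Formalism}\label{app:formalism}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The costs lie in $[0,\Delta^p]$. The entropy term is nonnegative and vanishes at $\Pi=\vc\otimes\vc'$. Hence $W^\varepsilon,W^\varepsilon_{xx},W^\varepsilon_{yy}\in[0,\Delta^p]$ for all $\varepsilon\ge0$, and so $|S^\varepsilon|\le\Delta^p$. The quantity $\GW_p^p$ is an average of numbers in $[0,\Delta^{p^2}]$. Taking $p$-th roots gives the other two cases.
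\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incl}]
It suffices to treat $\va$. Under (W), the index $i$ lies in $N$ batches with distinct entries, and each has probability at most $\kappa/N$ by $\LocA$. So $P_\va(i\in I)\le\kappa$. Summing over $i$ gives $m\le n\kappa$, that is, $L\ge1$.

Under (U), the condition $\LocG$ for the batch $(i,\dots,i)$ reads $a_i\le Dn^{-\gamma}$. So $P_\va(i\in I)\le ma_i\le\kappa$, and $1=\sum_ia_i\le L$.
\end{proof}

\subsection{Concentration theorem (bounded)}\label{app:bounded}

The first proof is the usual argument for Finner's inequality \citep[see][Lemma 4]{WGR17}, written with conditional expectations.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
List the data as $z_1,\dots,z_{2n}$. For $0\le\ell\le2n$, put
\[
q_s=\frac{Q(s)}\kappa,\qquad G_{s,\ell}=\E[e^{f_s}\mid z_1,\dots,z_\ell],\qquad \Phi_\ell=\prod_sG_{s,\ell}^{\,q_s}.
\]
Then $\Phi_0\le1$ and $\Phi_{2n}=e^{\overline f/\kappa}$, so it suffices to show that $\E\Phi_\ell\le\E\Phi_{\ell-1}$.

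Let $\mathcal S_\ell$ be the set of pairs $s$ that use $z_\ell$. For $s\notin\mathcal S_\ell$, independence gives $G_{s,\ell}=G_{s,\ell-1}$. By Lemma~\ref{lem:incl}, $\sum_{s\in\mathcal S_\ell}q_s\le1$. The weighted arithmetic--geometric mean inequality, with the leftover weight placed on the number $1$, therefore gives
\[
\frac{\Phi_\ell}{\Phi_{\ell-1}}
=\prod_{s\in\mathcal S_\ell}\Big(\frac{G_{s,\ell}}{G_{s,\ell-1}}\Big)^{q_s}
\le1+\sum_{s\in\mathcal S_\ell}q_s\Big(\frac{G_{s,\ell}}{G_{s,\ell-1}}-1\Big).
\]
Given $z_1,\dots,z_{\ell-1}$, the right side has mean $1$. Hence $\E\Phi_\ell\le\E\Phi_{\ell-1}$.
\end{proof}

We also use Hoeffding's lemma: if $|\xi|\le M$, then
\begin{equation}\label{eq:hoef}
\E e^{\theta(\xi-\E\xi)}\le e^{\theta^2M^2/2}\qquad\text{for all }\theta\in\R.
\end{equation}
Indeed, the logarithm of the left side and its derivative vanish at $\theta=0$. Its second derivative is the variance of $\xi$ under a tilted law, which is at most $M^2$.

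\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\in\R$. By \eqref{eq:hoef}, Lemma~\ref{lem:avg} applies to $f_s=\lambda\kappa(h_s-\E h_s)-\lambda^2\kappa^2M^2/2$. It gives
\[
\E e^{\lambda(\overline h-\E\overline h)}\le e^{\lambda^2M^2\kappa/2}.
\]
As in \citet{F20,F21}, we treat the draws by conditioning on the data. The variables $h_{s_1},\dots,h_{s_k}$ are then independent, with mean $\overline h$. So \eqref{eq:hoef} with $\theta=\lambda/k$ gives
\[
\E\big[e^{\lambda(\widetilde h^k-\overline h)}\,\big|\,\text{data}\big]\le e^{\lambda^2M^2/(2k)}.
\]
Multiply this by $e^{\lambda(\overline h-\E\overline h)}$ and take expectations. With $V=M^2(\kappa+1/k)$, we obtain
\[
\E e^{\lambda(\widetilde h^k-\E\overline h)}\le e^{\lambda^2V/2}.
\]
For $t>0$, Markov's inequality with $\lambda=\pm t/V$ yields $\Prob(|\widetilde h^k-\E\overline h|\ge t)\le2e^{-t^2/(2V)}$. The choice $t=\sqrt{2V\log(2/\delta)}$ proves \eqref{eq:new}.

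Finally, $A=L^2\sqrt{m/n}$ under (W) and $A=L^{2m}\sqrt{m/n}$ under (U). Since $L\ge1$, both are at least $\sqrt{Lm/n}=\sqrt\kappa$. Hence $\sqrt{\kappa+1/k}\le A+1/\sqrt k$, and \eqref{eq:old} follows.
\end{proof}

\subsection{Concentration theorem (sub-Gaussian)}\label{app:sg}

We use the classical truncation method for sums \citep[see][]{FN71}, with Lemma~\ref{lem:avg} in place of independence.

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
For $s=(I,J)$, let $R_s$ be the largest of the distances $\|x_i-\rho_x\|$, $i\in I$, and $\|y_j-\rho_y\|$, $j\in J$. Then $\Prob(R_s\ge t)\le4me^{-t^2/(2\sigma_+^2)}$, and Lemma~\ref{lem:size} gives $|h_s|\le(1+\rho+2R_s)^{p^2}$. So there is $B=B(m,p,\rho,\sigma_+)>0$ such that $g_s=h_s/B$ satisfies $\E g_s^4\le1$ for all $s$. Put
\[
\eta=\sqrt{\kappa\log(4n)},\qquad u_s=g_s\mathbf 1_{\{\eta|g_s|\le1\}},\qquad v_s=g_s-u_s .
\]

Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\E u_s^2\le1$, we have
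\[
\E e^{\pm\eta u_s}\le1\pm\eta\,\E u_s+\eta^2\le e^{\pm\eta\E u_s+\eta^2}.
\]
Thus Lemma~\ref{lem:avg} applies to $f_s=\pm\eta(u_s-\E u_s)-\eta^2$. Markov's inequality gives $\Prob(\overline f\ge\eta^2)\le e^{-\eta^2/\kappa}=1/(4n)$ for each sign, so
\[
\Prob(|\overline u-\E\overline u|\ge2\eta)\le\frac1{2n}.
\]
Next, $|v_s|\le\eta^3g_s^4$. Hence $\E|\overline v-\E\overline v|\le2\eta^3$ and $\Prob(|\overline v-\E\overline v|\ge\eta)\le2\eta^2$. Adding the two bounds,
\[
\Prob(|\overline h-\E\overline h|\ge3B\eta)\le\frac1{2n}+2mD\,n^{-3/4}\log(4n).
\]
This is at most $4n^{-1/2}$ for $n\ge n_0(m,D)$, which proves \eqref{eq:sgnew}.

The deviation in \eqref{eq:sgold} equals $2^{(3p+4)/2}\sigma^p\log(4n)^{(p+1)/2}L^2\sqrt{m/n}$. As $L\ge1$, it is at least $\sigma^p\log(4n)^{p/2}\,\eta$. Since $n^{-1/2}\le n^{-1/2^p}$, inequality \eqref{eq:sgold} holds as soon as $n\ge n_0(m,D)$ and $\sigma^p\log(4n)^{p/2}\ge3B$.
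\end{proof}

\end{document}
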